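# Four States Suffice: The Complexity of Finite-Horizon Markov Decision Processes of Fixed Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of deciding whether a deterministically observable Markov decision process (MDP) has a policy of positive performance over a finite horizon. We show that every MDP can be transformed in polynomial time into one with four states and two observations. The transformation preserves the optimal performance for every horizon, up to an explicit positive factor, and it lengthens the horizon only by a factor logarithmic in the number of states.

We use this to classify all fixed observation functions. With the horizon in unary, the problem is in P, NP-complete or PSPACE-complete according as no, one, or at least two observations are shared by several states. With the horizon in binary, there is a single four-state MDP for which the problem is EXPSPACE-complete, the horizon being the only input. Three states do not suffice for these lower bounds unless NP = PSPACE or NEXP = EXPSPACE, respectively.

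**Topics:** computational complexity, planning under partial observation.

## 1 Introduction

In a Markov decision process, an agent repeatedly chooses an action, collects a reward, and receives an observation of the randomly changing state. If several states produce the same observation, the agent has to infer the state from what it has seen so far. The basic decision problem asks whether the agent can achieve a positive expected total reward in a given number of steps, the *horizon*.

Papadimitriou and Tsitsiklis [13] proved such problems complete for P, NP and PSPACE under full, no and partial observation. Goldsmith, Lusena and Mundhenk [7] gave a systematic classification, continued with Allender in [11]. For history-dependent policies and unrestricted rewards, the partially-observable problem is PSPACE-complete [7, Theorem 4.12]. It becomes EXPSPACE-complete when a circuit describes exponentially many states and the horizon is exponential [7, Theorem 4.15]. The corresponding unobservable problems are complete for NP and NEXP [7, Theorems 4.3 and 4.4].

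These reductions store the instance in the state space. We show that the lower bounds need neither circuits nor a growing state space. Call an observation *ambiguous* if at least two states produce it.

- Every MDP is simulated exactly by one with four states (Theorem 3.1).
- For each fixed observation function, the number of ambiguous observations determines the complexity (Theorem 4.5).
- For one fixed four-state MDP, the set of horizons with positive optimal performance is EXPSPACE-complete (Theorem 5.1).

The closest earlier work is the following. Burago, de Rougemont and Slissenko [5] proved NP-hardness when each observation is shared by a bounded number of states, while the total number of states grows. Balaji et al. [1] proved that finding an optimal first action of an explicit fully-observable MDP with binary horizon is EXP-complete. There too the MDP grows with the instance. Bovy et al. [3] recently classified several observation structures with unboundedly many states, and our NP upper bound is their argument for semi-observable MDPs. For unbounded horizons, emptiness of probabilistic automata is undecidable with a constant number of states [2]. Rote [14] reaches seven states, or six with rational outputs, with fixed transition matrices and one vector as input. We know of no earlier reduction of arbitrary MDPs to a constant number of states. Hardness with a length as the only input is known for tilings and spin chains [8].

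Several ingredients of our proofs are borrowed:

- potential-based reward shaping [12];
- the quadratic scoring rule [4], which makes the agent name a number truthfully;
- the storage of words as well-separated digits [15];
- the elimination of subtraction by a common offset, used in [1] and attributed there to Allender et al.;
- the testing of word equality by a squared difference in a weighted automaton (see [2], and [14] for its history).

The digit-by-digit accumulation of a square in Claim 2 is related to Yarotsky's construction of the squaring function [17].

The table lists the results for history-dependent policies. Section 2 contains the definitions and Section 3 the simulation. Sections 4 and 5 treat fixed observation functions and fixed MDPs, and Section 6 treats approximation.

| what is fixed | ambiguous observations | horizon | complexity | theorem |
|---|---|---|---|---|
| any observation function | 0 | unary | in P | 4.5 |
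| any observation function | 1 | unary | NP-complete | 4.2, 4.5 |
| any observation function | at least 2 | unary | PSPACE-complete | 4.4, 4.5 |
| one MDP with four states | 2 | binary | EXPSPACE-complete | 5.1 |
| one unobservable MDP | 1 | binary | NEXP-complete | 5.2 |

## 2 Definitions and Preliminaries

### 2.1 Markov decision processes

An MDP is a tuple $M=(\mathcal S,s_0,\mathcal A,\mathcal O,p,o,r)$ with finite sets of states, actions and observations and an initial state $s_0$. Taking action $a$ in state $s$ earns $r(s,a)$ and leads to $s'$ with probability $p(s,a,s')$. The agent then sees $o(s')$, where $o:\mathcal S\to\mathcal O$ is onto. The MDP is *unobservable* if $|\mathcal O|=1$.

All numbers are rationals written in binary. In [7] the number of actions and the length of the numbers are bounded by $|\mathcal S|$, which is arranged by adding unreachable states. Since we count states, we do not adopt this convention.

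### 2.2 Policies and performances

A *stationary* policy chooses its action from the current observation, a *time-dependent* policy also uses the time, and a *history-dependent* policy uses all observations so far. The *performance* of a policy for horizon $H$ is the expected sum of the first $H$ rewards. We write $\mathrm{val}_H(M)$ for the maximal performance of a history-dependent policy.

Let $r_a$ be the column vector $r(\cdot,a)$. Let $T_{a\omega}(s,s')$ be $p(s,a,s')$ if $o(s')=\omega$, and $0$ otherwise. For nonnegative row vectors $\beta$ put
$$U_0(\beta)=0,\qquad U_{H+1}(\beta)=\max_a\Big[\beta r_a+\sum_\omega U_H(\beta T_{a\omega})\Big].\tag{1}$$
The functions $U_H$ are positively homogeneous. By dynamic programming, $\mathrm{val}_H(M)=U_H(\mathbf 1_{s_0})$, where $\mathbf 1_{s_0}$ is the unit vector of $s_0$.

We describe our small MDPs as *interval processes*. Such a process with $k$ branches has a compact interval $J$ and finitely many actions. An action $\alpha$ has an affine reward $r_\alpha:J\to\mathbb R$, probabilities $p_{\alpha1},\dots,p_{\alpha k}$ of sum 1, and affine maps $f_{\alpha1},\dots,f_{\alpha k}:J\to J$. Put
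$$V_0(z)=0,\qquad V_{\tau+1}(z)=\max_\alpha\Big[r_\alpha(z)+\sum_jp_{\alpha j}V_\tau(f_{\alpha j}(z))\Big].\tag{2}$$

**Lemma 2.1** *From an interval process with $k$ branches and an endpoint $z_0$ of $J$, one can compute in polynomial time an MDP $M$ with $\mathrm{val}_\tau(M)=V_\tau(z_0)$ for all $\tau$. It has the same actions, $2k$ states, and $k$ observations, each produced by two states.*

**Proof** The states are the pairs $(j,h)$ with $1\le j\le k$ and $h$ an endpoint of $J$. The observation is $j$, and the initial state is $(1,z_0)$. Action $\alpha$ earns $r_\alpha(h)$. It draws $j'$ with probability $p_{\alpha j'}$, and then draws $h'$ from the distribution on the endpoints that has mean $f_{\alpha j'}(h)$.

Suppose that $h$ has conditional mean $z$. The expected reward is $r_\alpha(z)$. Since $j'$ is independent of $h$, the conditional mean of $h'$ given $j'$ is $f_{\alpha j'}(z)$. The mean determines the distribution, so (1) becomes (2). ■

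### 2.3 Decision problems

The *policy existence problem* asks, given $M$ and $H$, whether some policy has performance $>0$ for horizon $H$. Policies are history-dependent unless we say otherwise.

In the problem for a *fixed observation function*, $\mathcal S$, $\mathcal O$ and $o$ are fixed and everything else is input. For a *fixed MDP*, only $H$ is input. The problem is then membership in the *horizon set* $\{H:\mathrm{val}_H(M)>0\}$, with $H$ in binary.

### 2.4 Linear games

A *linear game* of dimension $m$ consists of finite sets $\mathcal A$ and $\mathcal O$, a rational $m\times m$ matrix $B_{a\omega}$ for each *letter* $(a,\omega)\in\mathcal A\times\mathcal O$, a row vector $u$ and a column vector $v$. Negative entries are allowed. Put
$$g_0(\xi)=\xi v,\qquad g_{H+1}(\xi)=\max_a\sum_\omega g_H(\xi B_{a\omega}).$$
For a word $w$, let $B_w$ be the product of the matrices of its letters. A strategy chooses each $a$ from the earlier $\omega$'s. Then $g_H(\xi)$ is the maximum, over strategies, of the sum of $\xi B_wv$ over the $|\mathcal O|^H$ plays $w$ of the strategy.

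Every MDP gives a linear game of dimension $|\mathcal S|+1$. Set
$$(\beta,\zeta)B_{a\omega}=\big(\beta T_{a\omega},\ (\zeta+\beta r_a)/|\mathcal O|\big),\qquad u=(\mathbf 1_{s_0},0),$$
and let $v$ select the last coordinate. Induction on $H$ gives $g_H(\beta,\zeta)=\zeta+U_H(\beta)$. Hence $g_H(u)=\mathrm{val}_H(M)$.

## 3 MDPs with four states

From now on, a *four-state MDP* has four states and two observations, each produced by two states.

**Theorem 3.1** *From an MDP $M$ one can compute in polynomial time a four-state MDP $M'$, an integer $D=O(\log(|\mathcal S|+1))$ and positive rationals $\kappa_0,\kappa$ such that*
$$\mathrm{val}_{4DH+3D+1}(M')=\kappa_0\,\kappa^H\,\mathrm{val}_H(M)\qquad\text{for all }H\ge0.$$
*The same holds for a linear game, with $g_H(u)$ in place of $\mathrm{val}_H(M)$ and $D=O(\log(m+|\mathcal O|))$. Both $D$ and the number of actions of $M'$ depend only on $m$, $|\mathcal A|$ and $|\mathcal O|$.*

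The proof passes through systems of recurrences in one real parameter. A *scheme* has a finite set $Q$ of *variables* and a *slope* $\lambda\in(0,\frac12]$. Each variable $q$ has an affine initial function $I_q$ and a nonempty list of *options*. An option is a list of *terms* $(\mu,q',b)$ with weight $\mu\ge0$, variable $q'$ and shift $|b|\le\frac12$. For $y\in[-1,1]$ put
$$W_0(q,y)=I_q(y),\qquad W_{t+1}(q,y)=\max_{\text{options of }q}\ \sum_{(\mu,q',b)}\mu\,W_t(q',\lambda y+b).$$
The *size* of a scheme is $(|Q|,N,k)$, where $N$ is the total number of options and $k$ bounds the number of terms in an option. The size does not involve the numerical data. It determines the parameters
$$D=1+\lceil\log_2(k+3)\rceil,\qquad n=|Q|+N(2^D-2),\qquad \delta=4^{-n-2},\qquad\sigma=\delta/16.\tag{3}$$

We first show that four states can evaluate any scheme of small slope. We then show that schemes of arbitrarily small slope can evaluate any linear game.

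### 3.1 From schemes to four states

**Lemma 3.2** *From a scheme with $\lambda\le\sigma^D$ and a variable $q_0$, one can compute in polynomial time a four-state MDP $M'$ with $N(2^D-1)+4$ actions and a rational $\theta>0$ such that*
$$\mathrm{val}_{Dt+1}(M')=\tfrac{\delta^2}{8}\,\theta^t\,W_t(q_0,0)\qquad\text{for all }t\ge1.$$

**Proof** We construct an interval process with two branches on $J=[-\delta,1]$, started at $-\delta$. The coarse position of $z$ names a node of a finite graph, and its fine position holds $y$. The rewards will force the agent to use an action that belongs to the current node.

*Nodes.* For each option of each variable $q$, take a complete binary tree of depth $D-1$ and identify its root with $q$. This gives $n$ *ordinary* nodes. Number them $1,\dots,n$ with parents before children, and give node $i$ the *centre* $c_i=4^{-i}$. Add four *special* nodes with centres
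$$c_{\rm start}=-\delta,\qquad c_{\rm plus}=0,\qquad c_{\rm sink}=\delta,\qquad c_{\rm minus}=2\delta.$$
The *zone* $J_i$ is $\{c_i\}$ for start and sink, and $[c_i-3\sigma,c_i+3\sigma]$ for every other node. All zones lie in $J$. Each node has the affine function
$$\varphi_i(z)=z^2-\delta^2-(z-c_i)^2 .$$

*Initial values.* Since $V_0=0$, the construction will supply the initial functions $\tilde I_q(y)=-\varphi_q(c_q+\sigma y)$ instead of $I_q$. We correct this with the nodes plus and minus, for which
$$\tilde I_{\rm plus}(y)=\delta^2,\qquad \tilde I_{\rm minus}(y)=-3\delta^2-4\delta\sigma y.$$
For each option, write $\sum\mu\,(I_{q'}-\tilde I_{q'})(\lambda y+b)=\gamma_0+\gamma_1y$. Choose $\mu_1,\mu_2\ge0$ with
$$4\delta\sigma\lambda(\mu_2-\mu_1)=\gamma_1,\qquad \mu_1+\mu_2\ge|\gamma_0|/\delta^2,$$
and put $\mu_0=\gamma_0/\delta^2+3(\mu_1+\mu_2)\ge0$. Then
$$\mu_0\tilde I_{\rm plus}(\lambda y)+\mu_1\tilde I_{\rm minus}(\lambda y)+\mu_2\tilde I_{\rm minus}(-\lambda y)=\gamma_0+\gamma_1y.$$
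Append these three terms to the option. The last one has slope $-\lambda$. Pad with terms of weight 0 until there are $2^{D-1}$ terms, and assign the terms to the leaves of the option's tree.

Let $\tilde W$ be defined by the extended options and the initial functions $\tilde I$, with $\tilde W_t({\rm plus},\cdot)=\tilde W_t({\rm minus},\cdot)=0$ for $t\ge1$. The new terms make $\tilde W_1=W_1$ on $Q$, and they vanish afterwards. Therefore
$$\tilde W_t(q,y)=W_t(q,y)\qquad(q\in Q,\ t\ge1).\tag{4}$$

*Actions.* Every action has an *owner*, and each of its two branches has a *target*. Both are nodes. A branch with target sink uses the constant map $\delta$. Choose $\varepsilon>0$ with $\varepsilon\mu\le\delta^2/8$ for all weights $\mu$, including the new ones.

- For each tree and each inner node $i$ of it, the root included, $i$ owns an action that goes to each child $j$ in that tree with probability $\frac12$ and map $c_j+\sigma(z-c_i)$. Thus a variable owns one action per option.
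- A leaf $i$ with term $(\mu,q',b)$ of slope $\pm\lambda$ owns one action. With probability $\varepsilon\mu$ it goes to $q'$ with map $c_{q'}+\sigma b\pm\lambda\sigma^{1-D}(z-c_i)$. Otherwise it goes to sink.
- Start owns one action. With probability $\delta^2/8$ it goes to $q_0$ with constant map $c_{q_0}$. Otherwise it goes to sink.
- Plus, minus and sink each own one action, and both of its branches go to sink.

We have $|z-c_i|\le2$ on $J$ and $\lambda\sigma^{1-D}\le\sigma$. So every map sends *all* of $J$ into the zone of its target.

An action $\alpha$ with owner $i$ and branches $(p,j,f)$ has reward
$$r_\alpha(z)=\varphi_i(z)-\sum_{(p,j,f)}p\,\varphi_j(f(z)).$$
Put $E_\tau(i,z)=V_\tau(z)-\varphi_i(z)$ for $z\in J_i$, and $C_\tau(\alpha,z)=\sum_{(p,j,f)}p\,E_\tau(j,f(z))$ for $z\in J$. Then (2) reads
$$V_{\tau+1}(z)=\max_\alpha\big[\varphi_{{\rm owner}(\alpha)}(z)+C_\tau(\alpha,z)\big].\tag{5}$$

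**Claim 1** *For all $\tau\ge0$, all nodes $i$ and all $z\in J_i$:*

*(a) $|E_\tau(i,z)|\le1$. If $i$ is ordinary, then $|E_\tau(i,z)|\le2c_i^2$. If $i$ is sink, then $E_\tau(i,z)=0$.*

*(b) $E_{\tau+1}(i,z)$ is the maximum of $C_\tau(\alpha,z)$ over the actions $\alpha$ owned by $i$.*

For $\tau=0$, part (a) follows from $E_0(i,z)=\delta^2-c_i^2-2c_i(z-c_i)$ and the fact that ordinary centres lie in $[16\delta,\frac14]$.

Assume (a) for $\tau$. Then every action $\alpha$ with owner $i$ satisfies
$$|C_\tau(\alpha,z)|\le c_i^2/8\qquad\text{for all }z\in J.\tag{6}$$
For an inner node this holds because its children have centres at most $c_i/4$. For a leaf and for start, the left side is at most $\delta^2/8$. For plus, minus and sink it is 0.

Now let $z\in J_i$ and $j\ne i$. The distance $\Delta=|c_i-c_j|$ is at least $\delta=16\sigma$, so
$$\varphi_i(z)-\varphi_j(z)=(z-c_j)^2-(z-c_i)^2\ge\Delta^2-6\sigma\Delta\ge\tfrac58\Delta^2.$$
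Compare an action of $i$ with an action of $j$.

- If both nodes are special, the two values of $C_\tau$ differ by at most $\delta^2/8<\frac58\Delta^2$.
- Otherwise let $c=\max(c_i,c_j)$. The other centre has absolute value at most $c/4$, so $\frac58\Delta^2\ge\frac{45}{128}c^2$. By (6), the two values of $C_\tau$ differ by at most $c^2/4$, which is smaller.

So the maximum in (5) is attained by an action of $i$. This proves (b). Part (a) for $\tau+1$ follows from (b) and the bounds on $C_\tau$. □

Start at $c_q+\sigma y$ with $q\in Q$ and $|y|\le1$, and follow the actions of one tree of $q$. Each leaf $i$ is reached after $D-1$ steps, with probability $2^{1-D}$, at the point $c_i+\sigma^Dy$. With probability $\varepsilon\mu$, its action then leads to $c_{q'}+\sigma(\pm\lambda y+b)$.

Put $\theta=\varepsilon2^{1-D}$. Claim 1 and induction on $t$ give
$$E_{Dt}(q,c_q+\sigma y)=\theta^t\,\tilde W_t(q,y)\qquad(q\in Q\cup\{{\rm plus},{\rm minus}\}).$$
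Since $\varphi_{\rm start}(-\delta)=0$, Claim 1 also gives $V_{Dt+1}(-\delta)=\frac{\delta^2}{8}E_{Dt}(q_0,c_{q_0})$. Now apply (4) and Lemma 2.1. ■

### 3.2 From linear games to schemes

**Lemma 3.3** *Let a linear game of dimension $m$ be given, and put $\ell=|\mathcal A||\mathcal O|+1$. From the game and any positive rational $\lambda\le1/(7\ell)$, one can compute in polynomial time a scheme of slope $\lambda$, a variable $q_0$ and positive rationals $\kappa_1,\kappa_2$ such that*
$$W_{4H+3}(q_0,0)=\kappa_1\kappa_2^H\,g_H(u)\qquad\text{for all }H\ge0.$$
*The size of the scheme depends only on $m,|\mathcal A|,|\mathcal O|$ and is polynomial in them, with $k=\max(m+5,3|\mathcal O|)$.*

**Proof** The scheme has two parts. A *writer* plays the game and records the play $w$ in the digits of $y$. A *reader* extracts these digits and computes $uB_wv$. Reading produces an unwanted multiple of $y^2$, which the writer cancels exactly.

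Scale $u$ and $v$ by positive factors so that $\|u\|_1\le1$ and $\|v\|_\infty\le1$. This accounts for $\kappa_1$. Let $\rho\ge1$ bound the absolute row sums of all the matrices $B_{a\omega}$, and put $K=\lambda^{-2}\ge49\ell^2$.

The *digits* are the numbers $0,\frac1{2\ell},\frac2{2\ell},\dots,\frac12$. We call $0$ the blank and $e=\frac12$ the end marker. The other $\ell-1$ digits are identified with the letters $(a,\omega)$.

*The reader.* For each digit $d$, define a linear map on vectors $Z=(\iota,x,h,X)\in\mathbb R^3\times\mathbb R^m$ by $L_dZ=(\iota,\,K(x-d\iota),\,h',\,X')$, where
$$h'=\begin{cases}uX&\text{if }d=e,\\-\iota&\text{otherwise,}\end{cases}\qquad
X'=\begin{cases}B_dX/(\rho K^4)&\text{if $d$ is a letter,}\\X&\text{otherwise.}\end{cases}$$
The absolute row sums of $L_d$ are at most $2K$.

Let $d_0,d_1,\dots$ be digits, almost all blank, and let $\eta=\sum_id_iK^{-i}$. Put $Z^0=(1,\eta,-1,v)$ and $Z^{t+1}=L_{d_t}Z^t$, and write $Z^t=(1,x_t,h_t,X_t)$. Then
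$$x_t=\sum_{i\ge0}d_{t+i}K^{-i},\qquad0\le x_t-d_t\le1/K,\qquad\|Z^t\|_\infty\le1.\tag{7}$$

The reader has a variable $(i,s)$ for each coordinate $1\le i\le m+3$ and each sign $s=\pm1$. Its initial function is $s$ times the $i$-th coordinate of $(1,y,-1,v)$. It has one option for each digit $d$. To define this option, expand the linear form
$$F(Z)=K^2\big(dx-\tfrac12d^2\iota\big)+s\,(L_dZ)_i=\sum_j\gamma_jZ_j .$$
We have $\sum_j|\gamma_j|\le\frac58K^2+2K\le K^2$. The option gives weight $|\gamma_j|$ to the variable $(j,\operatorname{sgn}\gamma_j)$ for each $j$ with $\gamma_j\neq0$. It also gives weight $\frac12(K^2-\sum_j|\gamma_j|)$ to each of $(1,+1)$ and $(1,-1)$. All shifts are 0.

Consequently, if every variable $(j,s')$ has value $\Omega+s'Z_j$ for a common number $\Omega$, then the option has value $K^2\Omega+F(Z)$.

**Claim 2** *If $|y|\le1$ and $\lambda^ty=\eta$, then $W_t((i,s),y)=\frac12K^ty^2-\frac12x_t^2+sZ^t_i$.*

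Note that $K^ty^2=K^{2t}\eta^2$. We use induction on $t$ with the digits fixed. The case $t=0$ is the definition of the initial functions.

Let $\lambda^{t+1}y=\eta$. The induction hypothesis applies at $\lambda y$, with $\Omega=\frac12(K^{2t}\eta^2-x_t^2)$. So option $d$ has value
$$\tfrac12K^{2t+2}\eta^2-\tfrac12K^2(x_t-d)^2+s\,(L_dZ^t)_i .$$
For $d=d_t$ this is the claimed expression. For $d\ne d_t$, (7) shows that the second summand is smaller by at least
$$\frac{K^2}2\left[\Big(\frac1{2\ell}-\frac1K\Big)^2-\frac1{K^2}\right]=K\Big(\frac K{8\ell^2}-\frac1{2\ell}\Big)>4K.$$
The third summand changes by at most $4K$. Hence $d_t$ attains the maximum. □

*The writer.* Let out be the reader variable $(3,+1)$, which carries $h$. We add five variables con, lin, wait, play and $q_0$, with initial functions $-1$, $-y$, $-1$, $0$ and $0$. Their recurrences are
$$\begin{aligned}
W_{t+1}({\rm con},y)&=K\,W_t({\rm con},\lambda y),\\
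W_{t+1}({\rm lin},y)&=(K/\lambda)\,W_t({\rm lin},\lambda y),\\
W_{t+1}({\rm wait},y)&=\max\{W_{t+1}({\rm out},y),\ K^2W_t({\rm play},\lambda y)\},\\
W_{t+1}({\rm play},y)&=\max_a\frac{K^2}{|\mathcal O|}\sum_{d\in\{a\}\times\mathcal O}\Big[W_t({\rm wait},\lambda y+d)+d\,W_t({\rm lin},\lambda y)+\tfrac{d^2}2W_t({\rm con},\lambda y)\Big],\\
W_{t+1}(q_0,y)&=W_t({\rm wait},\lambda y+e)+\tfrac{e^2}2W_t({\rm con},\lambda y).
\end{aligned}$$
The third line means that wait has a copy of every option of out, and one more option. The scheme has the stated size. Clearly $W_t({\rm con},y)=-K^t$ and $W_t({\rm lin},y)=-K^ty$.

Fix $H$. For the empty word put $y_\emptyset=e$, and put $y_{wd}=d+y_w/K$ for a word $w$ and a letter $d$. These numbers lie in $[0,1]$. For a word $w$ of length $j\le2H+1$, let $t=4H+2-2j$ and
$$G(w)=W_t({\rm wait},y_w)-\tfrac12K^ty_w^2,\qquad R(w)=W_t({\rm out},y_w)-\tfrac12K^ty_w^2 .$$
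If $j=2H+1$, then $t=0$ and $G(w)=R(w)$. If $j\le2H$, unfold the recurrences for wait and play. The bracket belonging to the letter $d$ equals
$$G(wd)+K^{t-2}\Big[\tfrac12\big(d+y_w/K\big)^2-d\,y_w/K-\tfrac12d^2\Big]=G(wd)+\tfrac12K^{t-4}y_w^2 .$$
Therefore
$$G(w)=\max\Big\{R(w),\ \frac{K^4}{|\mathcal O|}\max_a\sum_\omega G\big(w(a,\omega)\big)\Big\}.\tag{8}$$

**Claim 3** *If $|w|=H$, then $R(w)=(\rho K^4)^{-H}uB_wv$ and $|R(w)|\le K^{-4H}$. Otherwise $R(w)\le-1$.*

The number $\eta=\lambda^ty_w=K^{-t/2}y_w$ has the following digits: $t/2$ blanks, the letters of $w$ in reverse order, the end marker, and then blanks. The end marker has index $t/2+j=2H+1$. Claim 2 gives $R(w)=h_t-\frac12x_t^2$.

The last digit read has index $t-1$, so it is the end marker exactly when $j=H$. In that case $x_t=0$ and $h_t=(\rho K^4)^{-H}uB_wv$, and the bound follows from the normalization of $u$, $v$ and $\rho$. In every other case, including $t=0$, we have $h_t=-1$. □

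We now evaluate (8) by downward induction on $j=|w|$.

- For $j>H$ we get $G(w)\le-1$.
- For $j=H$ the second entry in (8) is at most $-K^4$, so $G(w)=R(w)$.
- For $j<H$, assume $|G|\le K^{-4(j+1)}$ on words of length $j+1$. The second entry in (8) then has absolute value at most $K^{-4j}\le1$. So it is at least $R(w)$, and it equals $G(w)$.

It follows that for $j\le H$,
$$G(w)=K^{-4j}\rho^{-H}|\mathcal O|^{j-H}g_{H-j}(uB_w).$$
Finally, $W_{4H+3}(q_0,0)=G(\emptyset)=(\rho|\mathcal O|)^{-H}g_H(u)$. ■

**Proof of Theorem 3.1** By Section 2.4 it suffices to treat a linear game. The size of the scheme in Lemma 3.3 does not depend on $\lambda$. So we can first compute $D$ and $\sigma$ from (3), and then choose $\lambda=\min(\sigma^D,1/(7\ell))$. This number has polynomially many bits. Apply Lemma 3.3, and then Lemma 3.2 with $t=4H+3$. ■

## 4 MDPs with a fixed observation function

### 4.1 At most one ambiguous observation

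We begin with the upper bounds. The first is standard, and the second follows [3, Proposition 4.2].

**Lemma 4.1** *Whether $\mathrm{val}_H(M)>0$ can be decided in space polynomial in $|M|+H$. If at most one observation is ambiguous, it can be decided in nondeterministic time polynomial in $|M|+H$.*

**Proof** For the first statement, evaluate (1) depth first. The recursion has depth $H$, and all numbers have polynomial length.

For the second, let $\star$ be the only observation that may be ambiguous. For every state $s$ and every $h\le H$, guess a *plan*, which is a sequence of $h$ actions. The agent starts with the plan for $(s_0,H)$. It follows its current plan until an observation other than $\star$ reveals the state. It then switches to the plan for that state and the remaining time.

The performance of this policy can be computed in polynomial time, because the current state, the current plan and the time form a Markov chain of polynomial size.

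Some guess is optimal. For $(s,h)$, take the actions that an optimal policy for horizon $h$ from $s$ chooses when all subsequent observations are $\star$. By induction on $h$, each switch replaces the continuation of that policy by an optimal continuation. ■

**Theorem 4.2** *The policy existence problem with unary horizon is* NP*-complete for unobservable MDPs with two states.*

**Proof** Membership follows from Lemma 4.1. For hardness we reduce from SUBSET SUM. Given positive integers $k_1,\dots,k_n$ and a target $k_0$, put $N=\sum_{i=1}^nk_i$, $\mu_i=k_i/N$ and $T=k_0/N$.

We build an interval process with one branch on $[-1,1]$, started at 1, and use horizon $n$. Put $\sigma=1/(12n)$. For $1\le i\le n+1$ put $c_i=(n+1-i)/n$ and $\varphi_i(z)=2c_iz-c_i^2$. The actions are the pairs $(i,b)$ with $1\le i\le n$ and $b\in\{0,1\}$. Define
$$\begin{aligned}
f_{ib}(z)&=c_{i+1}+\sigma(z-c_i)+\sigma^ib\mu_i,\\
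\psi_{ib}(z)&=(N^{-2}-T^2)/n-b\mu_i\big(2\sigma^{1-i}(z-c_i)+\mu_i-2T\big),\\
r_{ib}(z)&=\varphi_i(z)-\varphi_{i+1}(f_{ib}(z))-1/n+\varepsilon\psi_{ib}(z).
\end{aligned}$$
Here $\varepsilon>0$ is chosen so that $\varepsilon|\psi_{ib}|\le1/(4n^3)$ on $[-1,1]$. All these numbers have polynomial length. The map $f_{ib}$ takes all of $[-1,1]$ to within $1/(4n)$ of $c_{i+1}$.

Consider actions $(i_1,b_1),\dots,(i_n,b_n)$, and let $z_1=1,z_2,\dots,z_{n+1}$ be the points visited. Put $i_0=0$. Since $\varphi_1(1)=1$, the total reward is
$$\sum_{\tau=1}^n\big(\varphi_{i_\tau}-\varphi_{i_{\tau-1}+1}\big)(z_\tau)\;-\;\varphi_{i_n+1}(z_{n+1})\;+\;\varepsilon\sum_{\tau=1}^n\psi_{i_\tau b_\tau}(z_\tau).$$
If $|z-c_j|\le1/(4n)$, then $\varphi_j(z)\ge0$, and for $i\ne j$,
$$\varphi_j(z)-\varphi_i(z)=(z-c_i)^2-(z-c_j)^2\ge1/(2n^2).$$
So unless $i_\tau=\tau$ for all $\tau$, the total is at most $-1/(2n^2)+1/(4n^2)<0$.

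Suppose $i_\tau=\tau$ for all $\tau$, and put $x_i=\sum_{j\le i}b_j\mu_j$. Then $z_i=c_i+\sigma^{i-1}x_{i-1}$. The terms containing $\varphi$ vanish, and the rest telescopes to $\varepsilon\big(N^{-2}-(x_n-T)^2\big)$. This is positive exactly when $\sum b_ik_i=k_0$. Lemma 2.1 completes the reduction. ■

### 4.2 Two ambiguous observations

Theorem 3.1 and [7, Theorem 4.12] already give PSPACE-hardness for four states. The next lemma lets us fix the number of actions as well. In Section 5 it lets us fix the entire MDP.

**Lemma 4.3** *Let $\mathcal O$ be $\{0\}$ or $\{0,1\}$, let $\Sigma=\{0,1\}\times\mathcal O$, and let $P\subseteq\Sigma^*$ be decidable in polynomial time. There are an integer $c\ge1$ and a linear game with this $\mathcal O$ and with $\mathcal A\supseteq\{0,1\}$ such that, for all $n\ge2$, $0\le j\le n$ and $x\in\Sigma^j$,*
$$g_{n^c-j}(uB_x)>0\iff\exists a_{j+1}\forall\omega_{j+1}\cdots\exists a_n\forall\omega_n:\ x\,(a_{j+1},\omega_{j+1})\cdots(a_n,\omega_n)\in P,$$
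*where $a_i\in\{0,1\}$ and $\omega_i\in\mathcal O$.*

**Proof** After the $n$ moves, the player must write out an accepting computation, as in the usual reduction to Post's correspondence problem.

Take a polynomial-time deterministic one-tape machine for $P$ that never moves left of its first cell. Let $q_{\rm in}$ and $q_{\rm acc}$ be its initial and accepting states. Write configurations with the state symbol before the scanned cell. The steps of the machine are then given by finitely many length-preserving rules $l\to l'$, each with one state symbol on either side.

Each action receives an upper and a lower word. In the table, $s$ ranges over the tape symbols and a dash is the empty word. The observation $\omega$ matters only for moves.

| action | upper | lower |
|---|---|---|
| move $a\in\{0,1\}$ | – | the tape symbol $(a,\omega)$ |
| blank | – | $\sqcup$ |
| open | – | $\#$ |
| copy $s$ | $s$ | $s$ |
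| rule $l\to l'$ | $l$ | $l'$ |
| next | $\#$ | $\#$ |
| erase $s$ | $s$ | – |
| accept | $q_{\rm acc}$ | – |
| close | $\#$ | – |
| pad | – | – |

For a play $w$, let ${\rm up}(w)$ be the concatenation of its upper words. Let ${\rm low}(w)$ be $q_{\rm in}$ followed by its lower words. Call $w$ *well-formed* if its actions match
$$\text{move}^*\ \text{blank}^*\ \text{open}\ (\text{copy}^*\,\text{rule}\ \text{copy}^*\,\text{next})^*\ \text{erase}^*\,\text{accept}\ \text{erase}^*\,\text{close}\ \text{pad}^*.$$
Call it *valid* if moreover ${\rm up}(w)={\rm low}(w)$.

For a well-formed play, ${\rm low}(w)=C_0\#\cdots C_k\#$ and ${\rm up}(w)=C'_0\#\cdots C'_k\#$. Here $C_0$ is the initial configuration on the word of moves, $C_{i+1}$ arises from $C'_i$ by one rule, and $C'_k$ is accepting. So the moves of a valid play form a word of $P$.

Conversely, for a suitable constant $c$, every word of $P$ of length $n\ge2$ extends to a valid play of length exactly $n^c$ with no further moves. One supplies enough blanks, writes the computation, and pads. This extension works whatever the later observations are.

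Let $\nu$ read a word as an integer in a fixed base, with distinct nonzero digits for distinct symbols. Thus $\nu$ is injective. Let ${\rm mv}(w)$ count the moves in $w$. Let $\chi(w)$ be 0 if $w$ is well-formed and 1 otherwise. Put
$$F(w)=3^{-|w|}-\chi(w)-\big(\nu({\rm up}(w))-\nu({\rm low}(w))\big)^2-\big(|w|-{\rm mv}(w)^c\big)^2 .$$

The function $\chi$ is computed by a finite automaton. Each of $3^{-|w|}$, $|w|$, ${\rm mv}(w)$, $\nu({\rm up}(w))$ and $\nu({\rm low}(w))$ is updated by an affine map when a letter is appended. So all of them have the form $uB_wv$. Functions of this form are closed under linear combinations and products, by direct sums and Kronecker products. Hence $F(w)=uB_wv$ for some linear game.

Let $|w|=n^c$. If $w$ is valid and has exactly $n$ moves, then $F(w)=3^{-n^c}$. Otherwise $F(w)\le3^{-n^c}-1$. A strategy has at most $2^{n^c}$ plays extending $x$. So its sum is positive exactly when all of these plays are valid and have $n$ moves. Such a strategy exists exactly when the quantified statement holds. ■

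We use the following form of the equality of PSPACE and alternating polynomial time [6]. For each language $L$ in PSPACE there are an integer $k\ge1$ and a polynomial-time predicate $P_0$ such that, for $|z|=N\ge2$,
$$z\in L\iff\exists a_1\forall\omega_1\cdots\exists a_{N^k}\forall\omega_{N^k}\ P_0(z,a,\omega),\tag{9}$$
where all quantifiers range over bits.

**Theorem 4.4** *The policy existence problem with unary horizon is* PSPACE*-complete for four-state MDPs, even with a suitable fixed number of actions.*

**Proof** Membership follows from Lemma 4.1. Let $L\subseteq\{0,1\}^*$ be PSPACE-complete, written as in (9). Encode $z$ as $x=(z_1,0)\cdots(z_N,0)$, and put $n=N+N^k$. Let $P$ recover $N$ from the length of its input, read $z$ from the first $N$ letters, and evaluate $P_0$ on the remaining letters.

By Lemma 4.3, $z\in L$ if and only if $g_{n^c-N}(uB_x)>0$. Apply Theorem 3.1 to the game with start vector $uB_x$. The dimension and the alphabet of this game do not depend on $z$, so neither does the number of actions of the resulting MDP. ■

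### 4.3 The classification

**Theorem 4.5** *Fix any observation function $o$, and let the horizon be given in unary. The policy existence problem for history-dependent policies is*

- *in* P *if no observation is ambiguous,*
- NP*-complete if exactly one observation is ambiguous,*
- PSPACE*-complete if at least two observations are ambiguous.*

*For time-dependent policies it is in* P *in the first case and* NP*-complete in the other two. For stationary policies it is always in* P.

**Proof** If no observation is ambiguous, backward induction finds in polynomial time a time-dependent policy that is optimal among all policies. The other upper bounds for history-dependent policies are in Lemma 4.1. A time-dependent policy can be guessed and evaluated in polynomial time. There are only $|\mathcal A|^{|\mathcal O|}$ stationary policies, and $|\mathcal O|$ is fixed.

For hardness, place the MDP of Theorem 4.2 on two states with a common observation. If there are two ambiguous observations, place the MDP of Theorem 4.4 on two states of each. Leave all other states unreachable. In the MDP of Theorem 4.2, history-dependent and time-dependent policies coincide. ■

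## 5 Fixed MDPs

We now remove the MDP from the input altogether.

**Theorem 5.1** *Let $L$ be a set of positive integers such that $N\in L$ is decidable in space polynomial in $N$. There are a four-state MDP $M_L$ and a polynomial $h$ such that, for all $N\ge2$,*
$$N\in L\iff\mathrm{val}_{h(N)}(M_L)>0.$$
*In particular, there is a four-state MDP $M^*$ whose horizon set is* EXPSPACE*-complete.*

**Proof** The language $\{1^N:N\in L\}$ is in PSPACE, so it has the form (9). Let $P$ accept a word of length $n=N^k$ if its letters satisfy $P_0(1^N,a,\omega)$, and let it reject words of other lengths. Lemma 4.3 with empty $x$ gives one linear game such that $N\in L$ if and only if $g_{N^{kc}}(u)>0$. Let $M_L$ be the MDP that Theorem 3.1 produces from this game, and put
$$h(N)=4DN^{kc}+3D+1.$$

By padding, there is an EXPSPACE-complete language $L_0\subseteq\{0,1\}^+$ that is decidable in space $O(2^{|z|})$. Let $L$ consist of the integers with binary representation $1z$ for $z\in L_0$, and put $M^*=M_L$. The binary representation of $h(N)$ is computable from $z$ in polynomial time. So the horizon set of $M^*$ is EXPSPACE-hard. It is in EXPSPACE by Lemma 4.1. ■

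The NEXP lower bound of [7, Theorem 4.4] also holds for a fixed MDP. Here we do not minimize the number of states.

**Theorem 5.2** *There is an unobservable MDP whose horizon set is* NEXP*-complete.*

**Proof** Membership follows from Lemma 4.1. Take a NEXP-complete language that is decidable in nondeterministic time $O(2^{|z|})$, and form $L$ as in the previous proof. Then $\{1^N:N\in L\}$ is in NP, so (9) holds for it without the universal quantifiers. Lemma 4.3 with $\mathcal O=\{0\}$ gives $u$, $(B_a)$ and $v$ such that $N\in L$ if and only if $uB_wv>0$ for some word $w$ of length $N^{kc}$.

It remains to make the matrices stochastic, in the spirit of Turakainen [16]. Add a coordinate 0 and put
$$B'_a=\gamma\begin{pmatrix}0&uB_a\\0&B_a\end{pmatrix},\qquad v'=\begin{pmatrix}0\\v\end{pmatrix},$$
where $\gamma>0$ makes all absolute row sums at most 1.

The states are the pairs $(i,s)$ with $i$ a coordinate and $s=\pm1$, together with an absorbing state. The initial state is $(0,+1)$. Action $a$ leads from $(i,s)$ to $(j,\,s\cdot\operatorname{sgn}B'_a(i,j))$ with probability $|B'_a(i,j)|$. The remaining probability goes to the absorbing state.

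Let $\psi(i,s)=sv'_i$, and let $\psi$ be 0 on the absorbing state. The reward of a step is the expected increase of $\psi$. Since $\psi(0,+1)=0$, a nonempty action sequence $w$ has performance $(B'_wv')_0=\gamma^{|w|}uB_wv$. ■

**Corollary 5.3** *For MDPs with at most three states, the policy existence problem is in* NP *with unary horizon and in* NEXP *with binary horizon. Hence four cannot be lowered to three in Theorems 3.1 and 4.4 unless* NP = PSPACE*, nor in Theorem 5.1 unless* NEXP = EXPSPACE.

**Proof** Three states admit at most one ambiguous observation, so Lemma 4.1 applies. ■

We leave open whether the binary-horizon problem is NEXP-hard with two or three states.

## 6 Nonapproximability

Nonapproximability of optimal policies was studied in [5, 7, 10] for growing state spaces. Let $0<\varepsilon<1$. An *$\varepsilon$-approximation* is an algorithm that outputs a number at most $\mathrm{val}_H(M)$, and at least $(1-\varepsilon)\mathrm{val}_H(M)$ whenever this value is positive.

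**Theorem 6.1** *Fix $\varepsilon$ and an observation function, and let the horizon be unary. If exactly one observation is ambiguous, a polynomial-time $\varepsilon$-approximation exists if and only if* P = NP*. If at least two are ambiguous, one exists if and only if* P = PSPACE*.*

*For $M^*$ with binary horizon, no $\varepsilon$-approximation runs in polynomial space.*

**Proof** The output of an $\varepsilon$-approximation is positive exactly when the value is. So Theorem 4.5 gives the "only if" directions. Theorem 5.1 and the space hierarchy theorem [9] give the last statement.

Conversely, subtracting $\vartheta/H$ from every reward turns the test $\mathrm{val}_H(M)>\vartheta$ into the policy existence problem. Let $q$ be a common denominator of the numbers in $M$. The value is a multiple of $q^{-H-1}$, and its absolute value is at most $H\max|r|$. Under the respective collapse, binary search therefore computes it exactly in polynomial time. ■

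Theorem 6.1 concerns relative error with rewards of both signs. The factor $\kappa^H$ in Theorem 3.1 is exponentially small, so our reductions give no hardness for constant additive error.
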